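# A Time–Space Tradeoff for Black-Box Fidelity Estimation over a Classical Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vairogs and Yan showed that two laboratories linked by a classical channel can estimate the fidelity of their $n$-qubit states with $O(\sqrt d)$ calls to a state-preparation unitary and its inverse, where $d=2^n$. They asked whether this is optimal. We show that the answer depends on memory. For black-box devices, constant accuracy and no shared entanglement, a protocol that uses the devices $T$ times and stores $S$ qubits, classical bits included, must satisfy $TS=\Omega(\sqrt d/n)$. This holds with unlimited two-way classical communication. The Vairogs–Yan protocol is therefore optimal up to $\mathrm{poly}(n)$ factors among protocols with polynomial memory, although exponential memory reduces $T$ to $O(d^{1/3})$. We also show that polynomial-memory protocols that only receive copies of the states need $d^{2/3}/\mathrm{poly}(n)$ copies. At polynomial memory, coherent access to a device thus gives a provable speedup.

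---

Comparing the outputs of two distant quantum processors is a basic test of both machines. If a quantum channel connects them, a swap test suffices. Over a classical channel, the cost grows with the Hilbert space dimension $d=2^n$.

Direct fidelity estimation uses $O(d)$ copies for a generic state [1]. Vairogs and Yan [2] combined classical shadows [3] with amplitude estimation [4]. In their protocol, at constant accuracy, Bob measures $O(1)$ copies and Alice calls her preparation unitary and its inverse $O(\sqrt d)$ times. They left the optimality of this cost open.

Two observations appear to weaken their result. First, Anshu, Landau and Liu [5] showed that $\Theta(\sqrt d)$ copies are necessary and sufficient with no coherent access at all. Second, batching Bob's data, as in the collision algorithm of Brassard, Høyer and Tapp [6], lowers the number of device uses to $O(d^{1/3})$. However, both alternatives store exponentially much data, while the protocol of Ref. [2] stores $O(n^2)$ bits and qubits.

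Existing lower bounds do not see this difference. The copy bounds of Refs. [5, 7] leave classical memory unrestricted. Goldin and Zhandry [8] and Ananth, Gulati and Lin [9] studied oracle access. The latter obtain $\Omega(\sqrt d)$ for forward queries, and treat inverse queries only for nonadaptive or one-message protocols. No argument that ignores memory can go beyond $\sqrt d$ for copies, or beyond $d^{1/3}$ for queries with inverses. Memory tradeoffs are known for classical distribution testing [10] and, recently, for quantum collision finding [11], but these concern classical samples and classical functions.

Here we pass both barriers. With polynomial memory, $\sqrt d/\mathrm{poly}(n)$ device uses are necessary, and protocols restricted to copies need $d^{2/3}/\mathrm{poly}(n)$. We first describe the model and the main tool, and then state the results. Complete proofs are in the Supplemental Material (SM).

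*Protocols with Bounded Memory.*— Alice and Bob have black-box unitaries with $U_A|0\rangle=|\psi\rangle$ and $U_B|0\rangle=|\phi\rangle$. A protocol is a sequence of *steps*, in an order fixed in advance. There are two kinds of step.

- In a **query**, one party applies their unitary, its inverse or the identity, as selected by a quantum control register.
- In a **copy**, one party overwrites a register with their state.

Before, between and after the steps, the parties may perform any finite-round local operations and classical communication (LOCC), with unlimited workspace and message length. They share no entanglement, and a public random string is free. The protocol has **memory $S$** if, at each step, the two laboratories together hold at most $S$ qubits, with a classical bit counted as a qubit. The memory may stay coherent throughout.

A protocol **estimates fidelity** if, for all $U_A$ and $U_B$, its output is within $1/3$ of $F=|\langle\psi|\phi\rangle|^2$ with probability at least $2/3$. Lower bounds in this model apply to the setting of Ref. [2], where Bob only has copies and his state may be mixed.

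*Coherent States.*— We represent device uses by light. For our hard instances, a stretch of $q$ queries and $\ell$ copies can be reproduced from a multimode coherent state with about $\alpha^2=(q^2+n\ell)/d$ photons per mode. For queries, we use a linear map that is not a channel, but is exact and has constant norm. This adapts density-matrix exponentiation and its nonphysical variants [12].

*Lower Bound.*— We first take the complex conjugate of everything Bob does. This is the partial-transpose idea familiar from data hiding [13], and it is our only use of the classical channel. We then interpolate between independent and identical random states. The derivative of the acceptance probability splits, along a binary tree, into terms that couple two consecutive stretches of the protocol.

The fields of two such stretches have correlation of order $\alpha^2$ per mode. Because of the conjugation, this correlation has the form produced by two-mode squeezing, and entangled light can raise it to order $\alpha$. We can therefore exaggerate the correlation by a factor $1/\alpha$ while the protocol's response stays bounded.

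Only $S$ qubits cross each boundary of the two stretches. We show that this makes the response close to a polynomial of degree $O(S)$, in the spirit of Razborov's method for quantum communication [14]. Bernstein's inequality then bounds the true effect by $O(S\alpha)$. Summing over the tree gives the main result.

**Theorem 1.** *If a protocol with $Q$ queries, $N$ copies and memory $S$ estimates fidelity, then*

$$SQ+S\sqrt{QN}+\sqrt S\,N^{3/4}=\Omega(\sqrt d/n).\tag{1}$$

*The third term can be omitted if only one party takes copies.*

Three special cases follow directly.

**Corollary 2.** *Suppose a protocol with memory $S$ estimates fidelity.*

*(a) Its total number of steps is $\Omega\big(\sqrt d/(nS)\big)$.*

*(b) If Alice makes $Q$ queries and Bob takes $N$ copies, as in Ref. [2], then $Q(Q+N)=\Omega\big(d/(nS)^2\big)$.*

*(c) If it makes no queries, it takes $\Omega\big((d/(n^2S))^{2/3}\big)$ copies.*

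The protocol of Ref. [2] has $S=O(n^2)$. By (a), it minimizes the product of device uses and memory up to a factor $O(n^3)$, and any protocol with $d^{1/2-\gamma}$ steps needs memory $\Omega(d^\gamma/n)$. By (c), matching its $O(\sqrt d)$ cost with copies alone needs memory $\Omega(d^{1/4}/n^2)$.

*Classical Memory.*— The full tradeoff can be determined when only classical data is kept between local computations. A **record protocol** is a fixed sequence of turns. In turn $j$, one party reads a shared $S$-bit record, runs any quantum computation with at most $q_j$ device uses, and overwrites the record. Nothing else survives the turn. The output is read from the final record, and we write $T=\sum_jq_j$.

**Theorem 3.** *(a) A record protocol that estimates fidelity has $T=\Omega(\sqrt{d/S})$.*

*(b) For large $d$ and $1080\le k\le d^{1/3}$, a record protocol with $S=O(kn^2)$ estimates fidelity using $k$ copies for Bob and $O(\sqrt{d/k})$ queries for Alice.*

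The two parts match up to a factor $O(n)$ throughout this range. Part (b) is a routine adaptation of Ref. [6], included to show that a memory assumption is needed.

*Discussion.*— We have shown that, at constant accuracy, the square-root cost of Ref. [2] is optimal up to $\mathrm{poly}(n)$ factors for black-box protocols with polynomial memory. With such memory, copies alone cannot attain it.

Two gaps remain. For large coherent memory, our lower bound scales as $\sqrt d/S$, while the upper bound scales as $\sqrt{d/S}$. We also do not know whether the exponent $2/3$ in Corollary 2(c) is tight.

---

# Supplemental Material

Throughout, $d$ is large, $m=d-1$, and $C$ denotes universal constants. We identify $\mathbb C^k$ with $\mathbb R^{2k}$ and write $\cdot$ for the real dot product. On pairs $Z=(z,w)\in\mathbb C^m\times\mathbb C^m$, define

$$J(z,w)=(\bar w,\bar z),\qquad K(z,w)=(\bar z,\bar w).$$

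These are commuting, real, symmetric involutions.

For $c\in[0,1]$, let $\Sigma=I+cJ$. In Sections I–IV, $\mathbb E$ averages over a centered Gaussian $Z$ with covariance $\Sigma$. Each of $z$ and $w$ is then a standard Gaussian in $\mathbb R^{2m}$. They are independent at $c=0$, and $w=\bar z$ at $c=1$.

## I. Review of Gaussian States

A *field* is the Fock space of $2m$ modes $a_1,\dots,a_m,b_1,\dots,b_m$. For $u\in\mathbb C^{2m}$, let $[u]$ be the density operator of the coherent state with amplitude $u$. We use the following standard facts [15].

- A beam splitter turns $[\sqrt{\alpha_1^2+\alpha_2^2}\,Z]$ into $[\alpha_1Z]\otimes[\alpha_2Z]$.
- Each derivative of $[u]$ has finite trace norm, independent of $u$. Hence $\operatorname{Tr}(O[u])$ has bounded derivatives of each order when $O$ is bounded.
- For $\xi\in\mathbb R^{4m}$, a scalar multiple $W(\xi)$ of a displacement operator satisfies $\operatorname{Tr}(W(\xi)[u])=e^{i\xi\cdot u}$. Displacing any state by $u$ multiplies the expectation of $W(\xi)$ by $e^{i\xi\cdot u}$.
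- Complex conjugation in the Fock basis sends $W(\xi)$ to $W(-K\xi)$.

Finite linear combinations of the $W(\xi)$ form an irreducible $*$-algebra. By Kaplansky's density theorem, every bounded $O$ is the strong limit of a sequence of such combinations, each of norm at most $\|O\|$.

**Lemma 4.** *Let $Y\in\{J,K\}$. Let $v\ge0$ and $y\in\mathbb R$ satisfy $v+|y|\le\sqrt{v/2}$. There is a state $\omega(v,y,Y)$ of two fields in which $W(\xi)\otimes W(\eta)$ has expectation*

$$\exp\!\Big(-\frac v2(\xi\cdot\Sigma\xi+\eta\cdot\Sigma\eta)-y\,\xi\cdot Y\eta\Big).$$

*Proof.* The expression factorizes over the index $x=1,\dots,m$. Consider one factor, with modes $a,b$ in the first field and $a',b'$ in the second. In the required normal-ordered covariance matrix, each real coordinate has variance $v$. Distinct modes are coupled by multiples of $\operatorname{diag}(1,-1)$.

Group the modes as $(a,a')$ and $(b,b')$ if $Y=J$, and as $(a,b')$ and $(b,a')$ if $Y=K$. All couplings then run between the two groups, with strengths $\begin{pmatrix}cv&y\\y&cv\end{pmatrix}$. A balanced beam splitter in each group leaves two independent pairs, with strengths $s=cv\pm y$.

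A two-mode squeezed vacuum of strength $s$ has normal-ordered variance $v_0\ge0$, where $s^2=v_0^2+v_0/2$. Since $s^2\le v/2$, we have $v_0\le v$. Independent Gaussian displacements of variance $v-v_0$ complete the construction. ∎

## II. Some Analytic Inequalities

**Proposition 5 (standard facts).**

*(a) (Bernstein.) A complex polynomial $P$ of degree at most $D$ satisfies $|P'(0)|\le(D/a)\max_{[-a,a]}|P|$.*

*(b) (Gaussian interpolation.) If $f$ is smooth with bounded derivatives, then $\frac{d}{dc}\mathbb Ef(Z)=\frac12\mathbb E[\nabla\cdot J\nabla f(Z)]$.*

*(c) (Talagrand [16].) Any probability measure $\mu$ on $\mathbb R^k$ has a coupling $(z,z')$ with the standard Gaussian $\gamma$ such that $\mathbb E\|z-z'\|^2\le2D_{\rm KL}(\mu\|\gamma)$.*

We now define the fields with exaggerated correlation. Fix $0<\alpha\le1/10$. For real $|\theta|<1/2$, let $\omega_\theta(Z)$ be the state $\omega(\theta^2\alpha^2,\theta\alpha/2,J)$ with each field displaced by $\sqrt{1-\theta^2}\,\alpha Z$. It exists by Lemma 4, and $\omega_0(Z)=[\alpha Z]\otimes[\alpha Z]$.

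**Lemma 6.** *Let $O_1,O_2$ be bounded operators on a field, and put $f_j(Z)=\operatorname{Tr}(O_j[\alpha Z])$. Let $h$ be measurable with $|h|\le1$. Then*

$$g(\theta)=\mathbb E\big[h(Z)\operatorname{Tr}\big((O_1\otimes O_2)\,\omega_\theta(Z)\big)\big]$$

*extends analytically to the complex disc $|\theta|<1/2$, where $|g|\le\|O_1\|\|O_2\|$. Moreover,*

$$g'(0)=\frac1{2\alpha}\,\mathbb E[h\,\nabla f_1\cdot J\nabla f_2].\tag{S1}$$

*Proof.* First suppose that each $O_j=\sum_\xi o_{j,\xi}W(\xi)$ is a finite sum. Put $r=\sqrt{1-\theta^2}$, $y=\theta\alpha/2$ and

$$e_\xi=\exp\!\big(ir\alpha\,\xi\cdot Z-\tfrac12(1-r^2)\alpha^2\,\xi\cdot\Sigma\xi\big).$$

Then

$$g(\theta)=\mathbb E\Big[h\sum_{\xi,\eta}o_{1,\xi}\,o_{2,\eta}\,e_\xi e_\eta\,e^{-y\,\xi\cdot J\eta}\Big].$$

This is analytic on the disc. Since $r'(0)=0$, differentiating gives (S1).

To bound $g$ at complex $\theta$, define $X_{j,k}=\sum_\xi o_{j,\xi}\,e_\xi\,\xi^{\otimes k}$, an element of the complexification of $(\mathbb R^{4m})^{\otimes k}$. Extend the dot product bilinearly. The sum inside the expectation equals

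$$\sum_{k\ge0}\frac{(-y)^k}{k!}\,X_{1,k}\cdot J^{\otimes k}X_{2,k}.$$

Since $J$ is orthogonal, Cauchy–Schwarz gives $|g|\le\sqrt{E_1E_2}$, where

$$E_j=\sum_{k\ge0}\frac{|y|^k}{k!}\,\mathbb E\|X_{j,k}\|^2.$$

For complex $r$, a Gaussian integral yields

$$\mathbb E[e_\xi\bar e_\eta]=\exp\!\Big(-\frac{\alpha^2}2(\xi\cdot\Sigma\xi+\eta\cdot\Sigma\eta)+|r|^2\alpha^2\,\xi\cdot\Sigma\eta\Big).$$

Set $t_\xi=o_{j,\xi}\,e^{-\alpha^2\xi\cdot\Sigma\xi/2}$ and $P=|r|^2\alpha^2\Sigma+|y|I$. Then

$$E_j=\sum_{\xi,\eta}t_\xi\bar t_\eta\,e^{\xi\cdot P\eta}.$$

We have $|r|^2\le5/4$, $\|\Sigma\|\le2$, $|y|\le\alpha/4$ and $\alpha\le1/10$. Hence $0\preceq P\preceq(\alpha/2)I$, and so $P^{\otimes k}\preceq(\alpha/2)^kI$ for every $k$. Expanding the exponential term by term gives

$$E_j\le\sum_{\xi,\eta}t_\xi\bar t_\eta\,e^{\alpha\,\xi\cdot\eta/2}
=\operatorname{Tr}\big((O_j\otimes\bar O_j)\,\omega(\alpha^2,\alpha/2,K)\big)\le\|O_j\|^2.$$

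The equality uses $\overline{W(\eta)}=W(-K\eta)$ and $K\Sigma K=\Sigma$. The state exists by Lemma 4, because $\alpha^2+\alpha/2\le\alpha/\sqrt2$.

For general $O_j$, take the approximating sequences from Section I. By dominated convergence, the corresponding functions converge to $g$ for real $\theta$, and the right side of (S1) also converges. The functions are uniformly bounded on the disc. By Vitali's theorem they converge locally uniformly there, together with their derivatives. ∎

## III. The Hard Instance

Regard $z\in\mathbb C^m$ as a vector in the span of $|1\rangle,\dots,|m\rangle$. Define

$$\hat z=\frac z{\sqrt{2m}},\qquad G_z=|\hat z\rangle\langle0|-|0\rangle\langle\hat z|,\qquad U_z=e^{\pi G_z/2}.$$

Then $\overline{U_z}=U_{\bar z}$ and

$$U_z|0\rangle=\cos\!\big(\tfrac\pi2\|\hat z\|\big)\,|0\rangle+\sin\!\big(\tfrac\pi2\|\hat z\|\big)\,\frac z{\|z\|}.$$

Since $\|\hat z\|^2$ has mean $1$ and variance $1/m$,

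$$\mathbb E\cos^2\!\big(\tfrac\pi2\|\hat z\|\big)\le\frac{\pi^2}{4m}.\tag{S2}$$

Give Alice $U_z$ and Bob $U_{\bar w}$. At $c=1$ the fidelity is $1$, and at $c=0$ it tends to $0$ in probability. Say that the protocol *accepts* when its estimate exceeds $1/2$. If it estimates fidelity, its acceptance probability $p(c)$ satisfies

$$p(1)-p(0)\ge\tfrac13-o(1).\tag{S3}$$

We fix a value of the public random string for which this holds.

To prove Theorem 1, we may assume

$$Q^2+nN\le m/100,\tag{S4}$$

since otherwise (1) is immediate. This also applies to the version of (1) without its third term: if only one party takes copies, (S3) forces $Q\ge1$. We now modify the protocol in two ways.

**Conjugating Bob.** For fixed oracles, the probability of a complete transcript is a product of two nonnegative factors, one for each party. Conjugating Bob's initial state, Kraus operators and oracle leaves his factor unchanged. We may therefore assume that Bob's oracle is $U_w$. From here on, we use only that the operations between steps are channels on $S$ qubits that do not depend on $Z$.

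**Replacing the copies.** Produce each of Alice's copies from the $m$-mode coherent state with amplitude $\sqrt{2n}\,\hat z$ by measuring its total photon number. An outcome $j\ge1$ leaves the state $(z/\|z\|)^{\otimes j}$, of which we keep one factor. On outcome $0$, we output $|0\rangle$. Do the same for Bob with $w$.

The outcome $0$ has mean probability $(1+2n/m)^{-m}\le d^{-2}$. Together with (S2), this shows that the joint state of all $N$ copies changes in mean trace distance by at most

$$\frac\pi2\sqrt{N/m}+\frac N{d^2},$$

which is $o(1)$ by (S4). Hence (S3) still holds.

We say that a family $\Lambda_Z$ of maps on the memory has **amplitude $\alpha$ and norm $\Gamma$** if

$$\Lambda_Z(X)=\Phi(X\otimes[\alpha Z])\quad\text{for all }X\text{ and }Z,$$

where $\Phi$ is one fixed linear map of diamond norm at most $\Gamma$. Beam splitters show that, under composition, squared amplitudes add and norms multiply. The amplitude can always be increased, by discarding the excess light.

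**Lemma 7.** *A stretch of the modified protocol with $q$ queries and $\ell$ copies has amplitude $\sqrt{(q^2+n\ell)/m}$ and norm $e^5$. If $q=0$, then $\Phi$ can be chosen to be a channel.*

*Proof.* Each modified copy is produced by a channel, with squared amplitude $n/m$. It therefore suffices to show that one query has squared amplitude $q/(2m)$ and norm $e^{5/q}$. We treat Alice's query; Bob's is the same with $w$ in place of $z$.

The query is the unitary $\exp(\frac\pi2D\otimes G_z)$, where $D$ acts on the control register and has eigenvalues in $\{0,\pm1\}$. Let $|\mathrm{vac}\rangle$ be the vacuum, and let $|1_x\rangle$ be the state with one photon in mode $x$. Define

$$V=D\otimes\sum_{x=1}^m\big(|x\rangle\langle0|\otimes|\mathrm{vac}\rangle\langle1_x|-\mathrm{h.c.}\big).$$

This operator is anti-Hermitian, and $\|V\|\le1$. For an integer $k$, set $\beta=\sqrt{q/k}$ and $\tau=\pi/(2k\beta)$, and let

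$$\Psi(Y)=\operatorname{Tr}_{\rm field}\big(Y+\tau(VY-YV)\big).$$

The argument of the partial trace equals $(1+\tau V)Y(1+\tau V)^\dagger-\tau^2VYV^\dagger$. Hence $\|\Psi\|_\diamond\le1+2\tau^2$.

On $X$ tensored with the coherent state of amplitude $\beta\hat z$, the map $\Psi$ returns

$$X+\frac\pi{2k}\,e^{-q\|\hat z\|^2/k}\big((D\otimes G_z)X-X(D\otimes G_z)\big).$$

Compose $k$ such maps. The total squared amplitude is $k\beta^2/(2m)=q/(2m)$, and the norm is at most $e^{2k\tau^2}=e^{\pi^2/(2q)}\le e^{5/q}$. For each $z$, the composition converges to the query as $k\to\infty$.

Let $\Phi_k$ be the map representing this composition. Its adjoint is determined by finitely many bounded operators, namely the images of the matrix units. Take a weak-$*$ limit point of these operators. The completely bounded norm does not increase in the limit, and the limiting map represents the query exactly. ∎

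## IV. Proof of the Lower Bound

The next proposition is the only place where the memory bound is used. It allows the parts of the protocol outside the two stretches to depend on $Z$ in any way.

**Proposition 8.** *Let $\Lambda^L_Z$ and $\Lambda^R_Z$ act on $S$ qubits, each with amplitude $\alpha\le1/10$ and norm $\Gamma$. Let $\rho_Z$ be states and $O_Z$ operators of norm at most $1$, both measurable in $Z$. Put*

$$H(Z,Z_1,Z_2)=\operatorname{Tr}\big(O_Z\,\Lambda^R_{Z_2}\Lambda^L_{Z_1}(\rho_Z)\big).$$

*Then*

$$\big|\mathbb E\,(\nabla_{Z_1}\cdot J\nabla_{Z_2}H)(Z,Z,Z)\big|\le96\,\Gamma^2S\alpha.$$

*Proof.* Let $\Phi_L$ and $\Phi_R$ represent the two families. Starting from $\rho_Z\otimes\omega_\theta(Z)$, apply $\Phi_L$ to the memory and the first field. Then apply $\Phi_R$ to the memory and the second field. Take the trace against $O_Z$, average over $Z$, and call the result $g(\theta)$. Since $\omega_\theta(Z)$ is a state,

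$$|g(\theta)|\le\Gamma^2\qquad\text{for real }|\theta|<1/2.\tag{S5}$$

Expand the memory in matrix units before $\Phi_L$, between the two maps, and after $\Phi_R$. This writes $g$ as a sum of $2^{6S}$ functions of the form in Lemma 6. In each of them, $h$ is an entry of $\rho_Z$ times an entry of $O_Z$. The operators $O_1$ and $O_2$ are blocks of the images of matrix units under $\Phi_L^\dagger$ and $\Phi_R^\dagger$, so their norms are at most $\Gamma$.

By Lemma 6, $g$ is analytic on $|\theta|<1/2$ and bounded there by $2^{6S}\Gamma^2$. Summing (S1) over the terms gives

$$g'(0)=\frac1{2\alpha}\,\mathbb E\,(\nabla_{Z_1}\cdot J\nabla_{Z_2}H)(Z,Z,Z).$$

By Cauchy's estimate, the $j$th Taylor coefficient of $g$ has modulus at most $2^{6S+j}\Gamma^2$. On $[-\frac14,\frac14]$, the Taylor polynomial of degree $6S$ therefore differs from $g$ by at most $\Gamma^2$. By (S5), this polynomial is bounded there by $2\Gamma^2$. Proposition 5(a) now gives $|g'(0)|\le48S\Gamma^2$. ∎

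We now prove Theorem 1.

*Proof.* Let $f(Z_1,\dots,Z_{Q+N})$ be the acceptance probability of the modified protocol when step $t$ uses the parameter $Z_t$. By Lemma 7, $f$ is smooth with bounded derivatives. For a set $I$ of steps, write $\nabla_I=\sum_{t\in I}\nabla_{Z_t}$. All derivatives below are evaluated at $(Z,\dots,Z)$.

**The tree.** Fix an integer $B\ge1$, and divide the steps into consecutive *leaves*. Each query is its own leaf. Each maximal run of copies is divided into as few leaves as possible, with at most $B$ copies in each. There are at most $Q+1$ runs, so the number $M$ of leaves satisfies

$$M-1\le2Q+N/B.$$

Place the leaves, in order, in a binary tree of depth $\lceil\log_2M\rceil\le n$. Each internal node has two consecutive stretches $L$ and $R$ as its children. Proposition 5(b) gives

$$p'(c)=\frac12\sum_{\text{leaves }I}\mathbb E[\nabla_I\cdot J\nabla_If]+\sum_{\text{internal nodes}}\mathbb E[\nabla_L\cdot J\nabla_Rf].\tag{S6}$$

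**Internal nodes.** Suppose a node contains $q$ queries and $\ell$ copies. By Lemma 7, both of its children have norm $e^5$ and amplitude $\sqrt{(q^2+n\ell)/m}$. This amplitude is at most $1/10$ by (S4).

Apply Proposition 8, where $\rho_Z$ is the memory state before $L$ and $O_Z$ is the acceptance operator after $R$. The node contributes at most $CS(q+\sqrt{n\ell})/\sqrt d$ in absolute value.

The nodes at depth $j$ are disjoint, and there are at most $2^j$ of them. Their values of $q$ sum to at most $Q$, and their values of $\sqrt\ell$ sum to at most $\sqrt{2^jN}$. Internal nodes occur only at depths with $2^j\le M-1$. Summing over depths, the second sum in (S6) has modulus at most

$$\frac{CS}{\sqrt d}\Big(nQ+\sqrt{nN(Q+N/B)}\Big).\tag{S7}$$

**Leaves.** For real $f$, in Wirtinger derivatives,

$$\tfrac12\nabla\cdot J\nabla f=4\operatorname{Re}\sum_{x=1}^m\partial_{z_x}\partial_{w_x}f.$$

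A leaf whose steps all belong to one party therefore contributes zero. In particular, query leaves contribute zero.

For a leaf $I$ with $\ell_I$ copies, set $\alpha_I^2=n\ell_I/m$. Fix $Z$, hold the parameters of all queries at $Z$, and give the copies in leaf $I$ the parameter $Z+\delta_I$. By Lemma 7, followed by a displacement,

$$f=\operatorname{Tr}\Big(O\bigotimes_I[\alpha_I\delta_I]\Big)$$

for an operator $0\preceq O\preceq1$ that depends only on $Z$. Before averaging over $Z$, the first sum in (S6) thus equals

$$4\operatorname{Re}\,\langle\mathrm{vac}|\,O\sum_I\alpha_I^2\sum_{x=1}^ma_{I,x}^\dagger b_{I,x}^\dagger\,|\mathrm{vac}\rangle.$$

The two-photon vectors appearing here are orthonormal. Since $\sum_I\ell_I^2\le NB$, the expression has modulus at most

$$4\Big(m\sum_I\alpha_I^4\Big)^{1/2}\le4n\sqrt{NB/m}.\tag{S8}$$

**Conclusion.** Choose $B=\max\{1,\lceil S\sqrt N\rceil\}$. Equations (S6)–(S8) give, uniformly in $c$,

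$$|p'(c)|\le\frac{Cn}{\sqrt d}\Big(SQ+S\sqrt{QN}+\sqrt S\,N^{3/4}\Big).$$

Integrating over $c\in[0,1]$ and using (S3) proves (1).

If only one party takes copies, make each whole run of copies a single leaf. Then $M-1\le2Q$, so (S7) holds without the term $N/B$. All leaf terms vanish, and the third term of (1) does not appear. ∎

## V. Classical Memory

*Proof of Theorem 3(a).* Use the unmodified instance of Section III, and produce each copy with one query. Define a *fresh process*, in which every turn uses a new, independent Gaussian vector for its oracle. The fresh process does not depend on $c$.

In the true process, suppose turn $j$ is Alice's, and let $R$ be the record before it. The mutual information between $z$ and $R$ is at most $S\ln2$. Apply Proposition 5(c) to the law of $z$ conditioned on each value of $R$. This produces a standard Gaussian $z'$, independent of $R$, with $\mathbb E\|z-z'\|\le\sqrt{2S}$.

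We have $\|U_z-U_{z'}\|\le\frac\pi2\|z-z'\|/\sqrt{2m}$, and the same bound holds for controlled and inverse queries. Running the turn with $z'$ therefore changes the law of the next record by at most $\frac\pi2q_j\sqrt{S/m}$ in total variation. The same argument applies to Bob's turns.

A turn run with $z'$ is a transition of the fresh process, and such transitions do not increase total variation distance. By induction, the final records of the true and fresh processes are within $\frac\pi2T\sqrt{S/m}$ of each other. This holds at both $c=0$ and $c=1$, so

$$p(1)-p(0)\le\pi T\sqrt{S/m}.$$

Comparing with (S3) completes the proof. ∎

*Proof of Theorem 3(b).* Bob's state $\rho$ may be mixed here, with $F=\langle\psi|\rho|\psi\rangle$. He performs $k$ independent random Clifford measurements and records the resulting stabilizer states $|s_i\rangle$, using $O(kn^2)$ bits. By Ref. [3] (see also Lemma 3 of Ref. [2]),

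$$\mathbb E|s_i\rangle\langle s_i|=\frac{I+\rho}{d+1},\qquad\operatorname{var}\big[(d+1)|\langle s_i|\psi\rangle|^2\big]\le3.$$

Let $P=\sum_i|s_i\rangle\langle s_i|$. For $i\ne j$ we have $\mathbb E|\langle s_i|s_j\rangle|^2\le2/d$. Apply Markov's inequality to the squared Frobenius norm of the off-diagonal part of the Gram matrix. This shows that $\|P\|\le2$, except with probability at most $2k^2/d=o(1)$.

Put $a=\langle\psi|P|\psi\rangle/2$. By Chebyshev's inequality, $2(d+1)a/k-1$ is within $1/6$ of $F$, except with probability at most $108/k\le1/10$. On this event, $a\le2k/d$.

If $\|P\|>2$, Alice outputs $0$. Otherwise she applies amplitude estimation to the measurement $\{P/2,\,I-P/2\}$ on $|\psi\rangle$. With $t$ iterations, its error is at most $2\pi\sqrt a/t+\pi^2/t^2$, with probability at least $8/\pi^2$ [4]. Some $t=O(\sqrt{d/k})$ makes this error at most $k/(12(d+1))$.

Substituting her estimate for $a$ in $2(d+1)a/k-1$ then gives $F$ to within $1/3$. The total failure probability is at most $1-8/\pi^2+1/10+o(1)<1/3$. ∎
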